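# GMRES on Singular Systems without Range Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when GMRES, in exact arithmetic, reaches a least-squares solution of a singular system $Ax=b$ before it breaks down. Brown and Walker showed that this happens for all $b$ and all initial guesses precisely when $\mathcal N(A)=\mathcal N(A^T)$. We settle the question for each individual real pair $A,b$, consistent or not and of arbitrary index. GMRES succeeds from every initial guess, from almost every one, or from almost none, and explicit range conditions tell which. We also find the exact supremum and essential supremum of the error in the final residual. It follows that GMRES succeeds for almost all $b$ if and only if $A$ maps $\mathcal N(A^T)$ into the range of $\psi_2(A)$, where $\psi_2$ is the invariant factor of $A$ that follows the minimal polynomial. We determine how many random vectors must be added to the Krylov subspace to make success almost sure, and for which matrices a random diagonal scaling achieves this for every $b$.

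**Key words.** GMRES method, singular linear systems, least-squares solutions, breakdown, invariant factors, random initial guess

**AMS subject classifications.** 65F10, 65F20, 15A21

## 1. Introduction.

Let

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$

be a system in which $A$ may be singular and $b$ may lie outside the range $\mathcal R(A)$. Given $x_0$ and $r_0=b-Ax_0$, the GMRES method of Saad and Schultz [15] takes $x_k=x_0+z_k$, where $z_k$ attains

$$\min_{z\in\mathcal K_k}\|r_0-Az\|,\qquad \mathcal K_k\equiv\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}.\tag{1.2}$$

As in Brown and Walker [1], step $k$ is completed *without breakdown* if $\dim A(\mathcal K_k)=k$, and $x_0$ counts as step $0$. We say that GMRES *succeeds* if some iterate obtained without breakdown is a least-squares solution of (1.1).

The basic result on success is Theorem 2.4 of [1]: GMRES succeeds for all $b$ and $x_0$ if and only if $A$ is *range symmetric*, i.e., $\mathcal N(A)=\mathcal N(A^T)$. Another proof is given in [6], [7], and recovery of the pseudo-inverse solution under this hypothesis is treated in [2], [4].

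Without range symmetry, the consistent case is well understood. GMRES succeeds for all $b\in\mathcal R(A)$ and all $x_0$ if and only if $\operatorname{rank}A^2=\operatorname{rank}A$ [1, Thm. 2.6], [6, Thm. 2.8]. Ipsen and Meyer [9] showed that the Krylov subspaces contain an exact correction if and only if $r_0\in\mathcal R(A^n)$; see also [12], [17]. Morikuni and Rozložník [13] relate the conditioning of (1.2) to the principal angles between $\mathcal R(A)$ and $\mathcal R(A^T)$.

Much less is known for inconsistent systems. Success is assured if $A(\mathcal K_k)$ happens to fill $\mathcal R(A)$ (see [2], [14]), and the failure caused by oblique projectors is discussed in [10]. Most other work changes the method. One can aim at the Drazin-inverse solution instead [16], restore range symmetry by preconditioning with $A^T$ [8], [18], or enlarge the subspace at a breakdown [14]. It is noted in [18] that [14] gives no proof that the last remedy always works.

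The necessity of range symmetry is proved in [1] by choosing $r_0\in\mathcal N(A)$. This leaves open whether failure is exceptional or typical, and how large the resulting error is. Example 1.1 shows that both possibilities occur among matrices with the same Jordan form. Example 1.2 shows that inconsistency can even help.

*Example 1.1.* Take

$$A=\begin{pmatrix}1&0&0&\alpha\\0&1&0&0\\0&0&2&\beta\\0&0&0&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\0\\1\end{pmatrix}.$$

This matrix is range symmetric only for $\alpha=\beta=0$. The least-squares residual is $b$, and $r_0=(\xi_1,\xi_2,\xi_3,1)^T$ with arbitrary $\xi_i$. If $\xi_2\ne0$ and $2\xi_3+\beta\neq0$, then GMRES breaks down at the third step, and

$$\|r_2-b\|=\frac{|\alpha\xi_2|}{\sqrt{(\xi_1+\alpha)^2+\xi_2^2}}.$$

Thus GMRES fails for almost all $x_0$ when $\alpha\ne0$. When $\alpha=0$ it succeeds for almost all $x_0$, although $A(\mathcal K_k)$ never fills $\mathcal R(A)$.

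*Example 1.2.* Let $n\ge2$, and let $A$ have ones on its first subdiagonal and zeros elsewhere. If the first entry of $b$ is nonzero, then (1.1) is inconsistent, $A(\mathcal K_{n-1})=\mathcal R(A)$, and GMRES succeeds for every $x_0$. If that entry is zero, then (1.1) is consistent, and GMRES fails whenever the second entry of $r_0$ is nonzero.

Our purpose is to describe this behavior for every $A$ and $b$. Let $r_*$ be the least-squares residual. For each eigenvalue $\lambda$, let $n_1(\lambda)\ge n_2(\lambda)\ge\cdots$ be the sizes of its Jordan blocks, continued by zeros, and set

$$\chi_i(t)\equiv\prod_{\lambda\ne0}(t-\lambda)^{n_i(\lambda)},\qquad \psi_i(t)\equiv t^{n_i(0)}\chi_i(t).$$

These polynomials are real. The $\psi_i$ are the invariant factors of $A$, with $\psi_1$ the minimal polynomial. We show that GMRES succeeds for almost all $x_0$ if and only if

$$\mathcal R(A)=\operatorname{span}\{Ab\}+\mathcal R(A^2)\qquad\text{and}\qquad r_*\in\mathcal R(\chi_2(A)),\tag{1.3}$$

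and that otherwise it fails for almost all $x_0$. Replacing $\chi_2$ by $\chi_1$ gives the condition for success from every $x_0$, which contains the criteria of [1] and [6]. We know of no earlier characterization of this kind.

In §2, we prove these statements, compute the worst-case and essential worst-case errors, and show that success can be slow. In §3, we analyze two remedies for failure that do not use $A^T$. In §4, we apply the results to two model problems.

Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean norm, and $r_k=b-Ax_k$. We write $\mathcal K(u_1,\dots,u_s)$ for the smallest $A$-invariant subspace containing $u_1,\dots,u_s$. "Almost all" refers to Lebesgue measure, so such statements hold with probability one for any distribution with a density. Two elementary facts are used repeatedly. A matrix with polynomial entries attains its largest rank almost everywhere. Under a surjective affine map, a measurable set is null if and only if its preimage is null.

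## 2. Theoretical discussion.

Only the minimizing property (1.2) is used below, so the results do not depend on the implementation. For given $A$ and $b$, we ask:

- Does GMRES succeed from all, almost all, or almost no $x_0$?
- How far from $r_*$ can the final residual be?
- How many steps does success take?

We use the decomposition $\mathbb R^n=\mathcal X\oplus\mathcal Y$, where $\mathcal X\equiv\mathcal R(A^n)$ and $\mathcal Y\equiv\mathcal N(A^n)$. The matrix $A$ is invertible on $\mathcal X$ and nilpotent on $\mathcal Y$, and $\mathcal R(A)=\mathcal X\oplus A(\mathcal Y)$. The projector $P$ onto $\mathcal X$ along $\mathcal Y$ is a polynomial in $A$. It equals $AA^D$, where $A^D$ is the Drazin inverse. By the cyclic decomposition theorem [5, Ch. VII], there are $g_1,g_2,\ldots\in\mathcal X$ such that

$$\mathcal X=\bigoplus_i\mathcal K(g_i),\qquad p(A)g_i=0\iff\chi_i\text{ divides }p.\tag{2.1}$$

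Here $g_i=0$ if $\chi_i=1$. For $s\ge0$, define

$$\mathcal W_s\equiv\chi_{s+1}(A)(\mathcal X),\qquad \delta_s\equiv\operatorname{dist}\big(Pr_*,\ \mathcal W_s\oplus A(\mathcal Y)\big).\tag{2.2}$$

Since $\chi_{s+1}(A)$ is invertible on $\mathcal Y$, its range is $\mathcal W_s\oplus\mathcal Y$. Hence

$$\delta_s=0\iff Pr_*\in\mathcal W_s\iff r_*\in\mathcal R(\chi_{s+1}(A)).\tag{2.3}$$

In particular, $\mathcal W_0=\{0\}$ and $\mathcal R(\chi_1(A))=\mathcal N(A^n)$. Finally, set

$$\mu\equiv\operatorname{rank}A-\dim\big(\operatorname{span}\{Ab\}+\mathcal R(A^2)\big),$$

so that the first condition in (1.3) reads $\mu=0$.

The first lemma is a standard description of the end of the iteration.

**LEMMA 2.1.** *Let $\bar k=\dim\mathcal K(Ar_0)$. Then GMRES completes steps $0,\dots,\bar k$ without breakdown and breaks down at step $\bar k+1$. The error in the final residual is*

$$e(x_0)\equiv\|r_{\bar k}-r_*\|=\operatorname{dist}\big(r_0-r_*,\ \mathcal K(Ar_0)\big),$$

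*and GMRES succeeds if and only if $e(x_0)=0$.*

*Proof.* The space $A(\mathcal K_k)=\operatorname{span}\{Ar_0,\dots,A^kr_0\}$ has dimension $\min\{k,\bar k\}$ and equals $\mathcal K(Ar_0)$ for $k\ge\bar k$. If $\Pi$ is the orthogonal projector onto $\mathcal K(Ar_0)$, then $r_{\bar k}=(I-\Pi)r_0$. Also $\Pi r_*=0$, because $r_*\perp\mathcal R(A)$. This gives the formula for $e$. The last claim holds because $\|r_k\|^2=\|r_*\|^2+\|r_k-r_*\|^2$ is nonincreasing in $k$. □

The next three lemmas allow $s\ge1$ starting vectors. GMRES itself is the case $s=1$, and larger $s$ is needed in §3.

**LEMMA 2.2.** *Let $c_1=r_0$ and $c_2,\dots,c_s\in\mathbb R^n$, and set*

$$\mathcal Z=\mathcal K(Ac_1,\dots,Ac_s),\qquad \mathcal H=\operatorname{span}\{Ab,Ac_2,\dots,Ac_s\}+\mathcal R(A^2).$$

*Then $\mathcal Z\subseteq\mathcal H$. If $\mathcal H=\mathcal R(A)$, then*

$$\mathcal Z=\mathcal K(Pc_1,\dots,Pc_s)\oplus A(\mathcal Y),\qquad \operatorname{dist}(r_0-r_*,\mathcal Z)=\operatorname{dist}(Pr_*,\mathcal Z).$$

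*Proof.* Since $Ar_0-Ab\in\mathcal R(A^2)$, we have $\mathcal H=\mathcal Z+\mathcal R(A^2)$, which gives the inclusion. Since $P$ is a polynomial in $A$, we have $\mathcal Z=P(\mathcal Z)\oplus\mathcal Z'$, where $\mathcal Z'=(I-P)(\mathcal Z)$ is an invariant subspace of $A(\mathcal Y)$. The space $P(\mathcal Z)$ is the image under $A$ of $\mathcal K(Pc_1,\dots,Pc_s)$. It equals that subspace, because $A$ is injective on $\mathcal X$.

Suppose $\mathcal H=\mathcal R(A)$. Applying $I-P$ gives $A(\mathcal Y)=\mathcal Z'+A^2(\mathcal Y)$. Therefore $A^j(\mathcal Y)\subseteq\mathcal Z'+A^{j+1}(\mathcal Y)$ for all $j\ge1$, and $A^n(\mathcal Y)=\{0\}$ forces $\mathcal Z'=A(\mathcal Y)$. Finally, $r_0-r_*\in\mathcal R(A)$, so

$$(r_0-r_*)+Pr_*=Pr_0+(I-P)(r_0-r_*)\in\mathcal K(Pc_1)+A(\mathcal Y)\subseteq\mathcal Z.$$

The two distances are therefore equal. □

Note that $Pr_*$ does not depend on $x_0$. The question has become one of approximating a fixed vector from a Krylov subspace whose starting vector is free. The following lemma shows that almost all such subspaces contain $\mathcal W_s$, and that in a limiting sense they can be made orthogonal to any vector that is orthogonal to $\mathcal W_s$. The generic dimension $d_s$ in part (i) is well known from the analysis of block Krylov methods in computer algebra; see, e.g., [11].

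**LEMMA 2.3.** *Let $d_s=\sum_{i\le s}\deg\chi_i$. For $U=(u_1,\dots,u_s)\in\mathcal X^s$, set $\mathcal L(U)=\mathcal K(U)+\mathcal W_s$. Then $\dim\mathcal L(U)\le d_s$, and the following hold:*

(i) *For almost all $U$, $\dim\mathcal K(U)=d_s$, and hence $\mathcal K(U)=\mathcal L(U)\supseteq\mathcal W_s$.*

(ii) *For every $z\in\mathbb R^n$ orthogonal to $\mathcal W_s$, there is a $U$ with $\dim\mathcal L(U)=d_s$ and $z\perp\mathcal L(U)$.*

*Proof.* Write $\chi=\chi_{s+1}$ and $q=\deg\chi$. By (2.1), $\mathcal W_s=\bigoplus_i\chi(A)(\mathcal K(g_i))$. The $i$th summand has dimension $\deg\chi_i-q$ for $i\le s$ and is trivial for $i>s$. Thus $\dim\mathcal W_s=d_s-sq$. Modulo $\mathcal W_s$, the space $\mathcal L(U)$ is spanned by the $sq$ vectors

$$A^ku_j,\qquad 1\le j\le s,\quad 0\le k<q,\tag{2.4}$$

and so $\dim\mathcal L(U)\le d_s$. The matrix with columns $A^ku_j$, $1\le j\le s$, $0\le k<n$, has rank $d_s$ at $U=(g_1,\dots,g_s)$. This proves (i).

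If $q=0$, then $\mathcal W_s=\mathcal X$ and any $U$ satisfies (ii). Assume $q>0$. Let $\eta(p)$ be the coefficient of $t^{q-1}$ in the remainder of $p$ on division by $\chi$. If $a\neq0$ has degree $j<q$, then $\eta(at^{q-1-j})\ne0$. By a dimension count, every linear functional on polynomials that vanishes on the multiples of $\chi$ has the form $p\mapsto\eta(ap)$. Since $z\perp\mathcal W_s$, this applies to $p\mapsto z^Tp(A)g_i$. Hence there are polynomials $a_1,\dots,a_{s+1}$ with

$$z^Tp(A)g_i=\eta(a_ip)\qquad\text{for all }p.$$

The Euclidean algorithm yields a polynomial matrix $M$ of order $s+1$, with a polynomial inverse, such that the first $s$ entries of the row $(a_1,\dots,a_{s+1})M$ vanish. Put

$$u_j=\sum_{i=1}^{s+1}M_{ij}(A)g_i,\qquad 1\le j\le s.$$

Then $z^Tp(A)u_j=\eta\big(p\sum_ia_iM_{ij}\big)=0$ for every $p$, so $z\perp\mathcal L(U)$.

It remains to show that the vectors (2.4) are independent modulo $\mathcal W_s$. Suppose $\sum_jp_j(A)u_j\in\mathcal W_s$ with $\deg p_j<q$. Since $\chi$ divides $\chi_i$ for $i\le s+1$, it follows from (2.1) that $\chi$ divides every entry of $M(p_1,\dots,p_s,0)^T$. Multiplying by $M^{-1}$ shows that $\chi$ divides each $p_j$. Thus each $p_j$ is zero. □

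**LEMMA 2.4.** *For $U\in\mathcal X^s$, let $\varphi(U)=\operatorname{dist}\big(Pr_*,\ \mathcal K(U)\oplus A(\mathcal Y)\big)$. Then $\operatorname{ess\,sup}\varphi=\delta_s$. If $\delta_s>0$, then $\varphi(U)>0$ for almost all $U$.*

*Proof.* Let $\tilde\varphi(U)$ be the distance from $Pr_*$ to $\mathcal L(U)\oplus A(\mathcal Y)$. Then $\tilde\varphi\le\delta_s$ everywhere, and $\varphi=\tilde\varphi$ almost everywhere by Lemma 2.3(i).

Let $z$ be the component of $Pr_*$ orthogonal to $\mathcal W_s\oplus A(\mathcal Y)$, and take $U_0$ from Lemma 2.3(ii). The space $\mathcal L(U_0)\oplus A(\mathcal Y)$ is orthogonal to $z$ and contains $Pr_*-z$. Hence $\tilde\varphi(U_0)=\|z\|=\delta_s$.

Now $\mathcal L(U)$ is the column space of a matrix $B(U)$ with polynomial entries, and the rank of $B(U)$ takes its largest value $d_s$ at $U_0$. The rank is therefore constant near $U_0$, and $\tilde\varphi$ is continuous there. This gives $\operatorname{ess\,sup}\varphi=\delta_s$.

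If $\delta_s>0$, then $[B(U),Pr_*]$ has rank $d_s+1$ at $U_0$, and hence for almost all $U$. For these $U$, we have $Pr_*\notin\mathcal K(U)$. Since $Pr_*\in\mathcal X$, it follows that $\varphi(U)>0$. □

We can now prove the main result. Let $\ell$ be the degree of the minimal polynomial of the restriction of $A$ to $\mathcal R(A)$. For singular $A$, this is $\deg\psi_1-1$.

**THEOREM 2.5.** *Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ be arbitrary.*

(a) *If $\mathcal R(A)\ne\operatorname{span}\{Ab\}+\mathcal R(A^2)$, then GMRES fails for almost all $x_0$, and $\operatorname{ess\,sup}_{x_0}e(x_0)=\infty$.*

(b) *If $\mathcal R(A)=\operatorname{span}\{Ab\}+\mathcal R(A^2)$, then*

$$\max_{x_0}e(x_0)=\delta_0,\qquad\operatorname*{ess\,sup}_{x_0}e(x_0)=\delta_1,\tag{2.5}$$

*and exactly one of the following holds:*

  (i) *$r_*\in\mathcal N(A^n)$, and GMRES succeeds for all $x_0$;*

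  (ii) *$r_*\in\mathcal R(\chi_2(A))\setminus\mathcal N(A^n)$, and GMRES succeeds for almost all $x_0$ but not for all;*

  (iii) *$r_*\notin\mathcal R(\chi_2(A))$, and GMRES fails for almost all $x_0$.*

*In cases* (i) *and* (ii), *for almost all $x_0$, a least-squares solution is first reached at step $\ell$, and GMRES breaks down at step $\ell+1$.*

*Proof.* We use the lemmas with $s=1$. In case (a), $\mathcal H$ is a proper subspace of $\mathcal R(A)$ that does not depend on $x_0$, and $e(x_0)\ge\operatorname{dist}(r_0-r_*,\mathcal H)$. The affine map $x_0\mapsto r_0-r_*$ is onto $\mathcal R(A)$. The lower bound is therefore a continuous unbounded function of $x_0$ that vanishes only on a proper affine subspace. This proves (a).

In case (b), Lemmas 2.1 and 2.2 give $e(x_0)=\varphi(Pr_0)$, and the affine map $x_0\mapsto Pr_0$ is onto $\mathcal X$. Clearly $\varphi(u)\le\varphi(0)=\delta_0$ for all $u\in\mathcal X$. Together with Lemma 2.4, this gives (2.5). The three alternatives follow from (2.5), (2.3), and the last assertion of Lemma 2.4.

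For the step count, note that $\bar k\le\ell$ because $Ar_0\in\mathcal R(A)$. We may assume $\ell\ge1$. If some $x_k$ with $k<\ell$ is a least-squares solution, then the vectors

$$r_0-r_*,\ Ar_0,\ \dots,\ A^{\ell-1}r_0\tag{2.6}$$

are linearly dependent. Choose $v\in\mathcal R(A)$ such that $v,Av,\dots,A^{\ell-1}v$ are independent, and choose $x_0$ so that $r_0=r_*+\tau v$. After division by $\tau$, the vectors (2.6) tend to $v,Av,\dots,A^{\ell-1}v$ as $\tau\to\infty$. They are thus independent for some $x_0$, and hence for almost all $x_0$. For such $x_0$, success requires $\bar k=\ell$ and cannot occur earlier. □

In Example 1.1, we have $\chi_2(t)=t-1$, $Pr_*=(\alpha,0,\beta/2,0)^T$, and $\mathcal W_1=\operatorname{span}\{(0,0,1,0)^T\}$. Thus $\delta_0=\sqrt{\alpha^2+\beta^2/4}$ and $\delta_1=|\alpha|$. More generally, if $A$ is diagonalizable, then $\mu=0$, and GMRES succeeds for almost all $x_0$ exactly when the eigenvector expansion of $r_*$ involves no multiple nonzero eigenvalue.

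Letting $b$ vary gives conditions on $A$ alone. Part (i) below is the criterion of Brown and Walker, included for comparison.

**COROLLARY 2.6.** *Let $A\in\mathbb R^{n\times n}$.*

(i) *GMRES succeeds for all $b$ and all $x_0$ if and only if $\mathcal N(A)=\mathcal N(A^T)$.*

(ii) *GMRES succeeds for every $b$ from almost all $x_0$ if and only if $\operatorname{rank}A^2=\operatorname{rank}A$ and $\mathcal N(A^T)\subseteq\mathcal R(\chi_2(A))$.*

(iii) *For any fixed $x_0$, GMRES succeeds for almost all $b$ if*

$$A\big(\mathcal N(A^T)\big)\subseteq\mathcal R(\psi_2(A)),\tag{2.7}$$

*and it fails for almost all $b$ otherwise.*

*Proof.* We have $\mu=0$ for all $b$ if and only if $\operatorname{rank}A^2=\operatorname{rank}A$, as one sees by taking $b=0$. In this case $\mathcal N(A^n)=\mathcal N(A)$. Since $r_*$ ranges over $\mathcal N(A^T)$, which has the same dimension as $\mathcal N(A)$, parts (i) and (ii) follow from Theorem 2.5. For (i), recall that range symmetry implies the rank condition.

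For (iii), we first show that (2.7) is equivalent to

$$\operatorname{rank}A-\operatorname{rank}A^2\le1\qquad\text{and}\qquad\mathcal N(A^T)\subseteq\mathcal R(\chi_2(A)).\tag{2.8}$$

Put $\kappa=n_2(0)$. The rank condition in (2.8) says that $\kappa\le1$. Since $\mathcal R(\psi_2(A))=\mathcal W_1\oplus A^\kappa(\mathcal Y)$, condition (2.7) says that

$$APy\in\mathcal W_1\quad\text{and}\quad A(I-P)y\in A^\kappa(\mathcal Y)\qquad\text{for all }y\in\mathcal N(A^T).$$

The first requirement is equivalent to $Py\in\mathcal W_1$, and thus to the inclusion in (2.8). The second is automatic if $\kappa\le1$. If it held with $\kappa\ge2$, then $\mathcal Y=(I-P)(\mathcal N(A^T))+A(\mathcal Y)$ would give $A(\mathcal Y)\subseteq A^2(\mathcal Y)$. This would imply $A(\mathcal Y)=\{0\}$, contradicting $\kappa\ge2$.

Success depends only on $r_0$, which is a translate of $b$, and the successful $r_0$ form a Borel set. Partition $\mathbb R^n$ into the slices $y+\mathcal R(A)$, $y\in\mathcal N(A^T)$. By Theorem 2.5, GMRES succeeds almost everywhere on a slice if (1.3) holds with $b=r_*=y$, and almost nowhere on it otherwise.

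If (2.8) holds, then (1.3) holds for almost all $y$, because $\mathcal R(A)=A(\mathcal N(A^T))+\mathcal R(A^2)$. If the rank condition fails, then (1.3) holds for no $y$. If the inclusion fails, then (1.3) can hold only on a proper subspace of $\mathcal N(A^T)$. Fubini's theorem completes the proof. □

Range symmetry can be written as $A(\mathcal N(A^T))\subseteq\mathcal R(\psi_1(A))$, since $\psi_1(A)=0$. Passing from "all $b$" to "almost all $b$" therefore amounts to replacing the first invariant factor by the second. This enlarges the class of matrices considerably. Every nonderogatory matrix satisfies (2.7), whatever its index. Moreover, let $A=FG$ with $F,G^T\in\mathbb R^{n\times\rho}$ and $0<\rho<n$. For almost all $F$ and $G$, the matrix $GF$ has distinct nonzero eigenvalues, so the conditions in (ii) hold, while range symmetry fails.

The first formula in (2.5), which is the more elementary one, also measures the effect of a small departure from range symmetry. Suppose that $A$ is singular and $\operatorname{rank}A^2=\operatorname{rank}A$. Then $v=(I-P)r_*$ lies in $\mathcal N(A)$, its orthogonal projection onto $\mathcal N(A^T)$ is $r_*$, and $\|v\|^2=\|r_*\|^2+\delta_0^2$. Every $v\in\mathcal N(A)$ arises in this way, from $b=v$. If $\theta$ is the largest principal angle between $\mathcal N(A)$ and $\mathcal N(A^T)$, we conclude that

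$$\|r_{\bar k}\|\le\frac{\|r_*\|}{\cos\theta}\qquad\text{for all }b\text{ and }x_0,$$

and that the constant is best possible.

Theorem 2.5 distinguishes sharply between multiple eigenvalues and nearly multiple ones. We close this section with a lower bound that does not involve eigenvalue separation and shows that success can be slow. Its proof is the familiar device of averaging over signs. For $k>\bar k$, we put $r_k=r_{\bar k}$.

**THEOREM 2.7.** *Suppose that the columns of $V\in\mathbb R^{n\times\rho}$ are a basis of $\mathcal R(A)$ and that $AV=V\Lambda$, with $\Lambda$ real, diagonal, and nonsingular. Write $Pr_*=V\omega$, with the basis ordered so that $|\omega_1|\ge\dots\ge|\omega_\rho|$. Let $x_0=A^Db+VSa$, where $a\in\mathbb R^\rho$ is fixed and $S$ is diagonal with independent entries equal to $\pm1$ with equal probability. Then, for every $k\ge0$,*

$$\mathbb E\,\|r_k-r_*\|^2\ge\sigma_{\min}(V)^2\sum_{i>k+1}\omega_i^2.$$

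*Proof.* Here $\mathcal X=\mathcal R(A)$ and $\mathcal Y=\mathcal N(A)$. Thus $r_0=(r_*-V\omega)-V\Lambda Sa$, with $r_*-V\omega\in\mathcal N(A)$. Since $r_k=p(A)r_0$ with $\deg p\le k$ and $p(0)=1$,

$$r_k-r_*=-V\big(\omega+Sp(\Lambda)\Lambda a\big).$$

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{\Lambda a,\dots,\Lambda^{k+1}a\}$, which does not depend on $S$. Then

$$\|r_k-r_*\|\ge\sigma_{\min}(V)\|(I-\Pi)S\omega\|,\qquad \mathbb E\|(I-\Pi)S\omega\|^2=\sum_i(1-\Pi_{ii})\omega_i^2.$$

The bound follows because $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}\le k+1$. □

For instance, let $\Lambda$ have distinct diagonal entries in an arbitrarily short interval $[1,1+\epsilon]$, and take

$$A=\begin{pmatrix}\Lambda&\Lambda\omega\\0&0\end{pmatrix},\qquad b=(0,\dots,0,1)^T,\qquad\omega_i=\rho^{-1/2}.$$

GMRES succeeds for almost all $x_0$. Yet for the initial guesses of Theorem 2.7, $\mathbb E\|r_k-r_*\|^2\ge1-(k+1)/\rho$. For range-symmetric matrices, by contrast, $\omega=0$ and this obstruction is absent.

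## 3. Handling of premature breakdown.

When (1.3) fails, a random change of $x_0$ is of no use. We now consider two other ways of introducing randomness.

The first is to minimize the residual over $x_0+\mathcal K(r_0,c_2,\dots,c_s)$. This is the space eventually searched by a block method with starting vectors $r_0,c_2,\dots,c_s$. It is also obtained by adjoining a new vector whenever the current space becomes invariant, which is an idealized form of the strategy of Reichel and Ye [14]. As in Lemma 2.1, the error in the final residual is

$$e_s=\operatorname{dist}\big(r_0-r_*,\ \mathcal K(Ar_0,Ac_2,\dots,Ac_s)\big).$$

**THEOREM 3.1.** *Let $A$ and $b$ be arbitrary, let $s\ge1$, and regard $e_s$ as a function of $(x_0,c_2,\dots,c_s)$.*

(a) *If $s\le\mu$, then $e_s>0$ almost everywhere, and $\operatorname{ess\,sup}e_s=\infty$.*

(b) *If $s>\mu$, then $\operatorname{ess\,sup}e_s=\delta_s$. Moreover, $e_s=0$ almost everywhere if $r_*\in\mathcal R(\chi_{s+1}(A))$, and $e_s>0$ almost everywhere otherwise.*

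*Proof.* If $s\le\mu$, then the space $\mathcal H$ of Lemma 2.2 is a proper subspace of $\mathcal R(A)$ for every $c_2,\dots,c_s$. The proof of Theorem 2.5(a) applies to each such choice, and Fubini's theorem gives (a).

If $s>\mu$, then $\mathcal H=\mathcal R(A)$ for some $c_2,\dots,c_s$, and hence for almost all. By Lemma 2.2, $e_s=\varphi(Pr_0,Pc_2,\dots,Pc_s)$ almost everywhere. The argument of $\varphi$ is an affine function of $(x_0,c_2,\dots,c_s)$ onto $\mathcal X^s$, so (b) follows from Lemma 2.4 and (2.3). □

The number of starting vectors needed for a least-squares solution is therefore, almost surely,

$$s_*=\min\{s>\mu:\ r_*\in\mathcal R(\chi_{s+1}(A))\}.\tag{3.1}$$

For diagonalizable $A$, this is the largest multiplicity of a nonzero eigenvalue that occurs in the eigenvector expansion of $r_*$, or $1$ if none occurs.

The second remedy is to apply GMRES to $AD\tilde x=b$, with $D$ nonsingular and diagonal, and to set $x=D\tilde x$. This leaves $\mathcal R(A)$ and $r_*$ unchanged. The use of random diagonal scaling to separate nonzero eigenvalues comes from exact linear algebra [3]; we include the short argument for completeness.

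**THEOREM 3.2.** *Let $\rho=\operatorname{rank}A\ge1$. Suppose that $A$ has a nonzero principal minor of order $\rho$, as it does whenever $\operatorname{rank}A^2=\rho$. Then, for almost all diagonal $D$, GMRES applied to $AD\tilde x=b$ succeeds for every $b$ from almost all $\tilde x_0$. If $A$ has no such minor, then, for every nonsingular diagonal $D$ and every $b\in\mathcal R(A)$, GMRES fails for almost all $\tilde x_0$.*

*Proof.* Let $D=\operatorname{diag}(\zeta_1,\dots,\zeta_n)$ be nonsingular, and let $A=FG$ be a full-rank factorization. Then $\operatorname{rank}(AD)^2=\operatorname{rank}GDF$, and the Cauchy–Binet formula gives

$$\det GDF=\sum_{|J|=\rho}\det A_{JJ}\prod_{i\in J}\zeta_i.$$

Taking $D=I$ shows that $\operatorname{rank}A^2=\rho$ implies the existence of a nonzero minor. If all the minors vanish, then $\operatorname{rank}(AD)^2<\rho$. Since $ADb\in\mathcal R((AD)^2)$ for $b\in\mathcal R(A)$, Theorem 2.5(a) applies.

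Otherwise, $\operatorname{rank}(AD)^2=\rho$ for almost all $D$. The polynomial $\det(tI-AD)$ in $t,\zeta_1,\dots,\zeta_n$ has degree at most one in each $\zeta_i$. Any repeated irreducible factor therefore depends on $t$ alone. Setting $D=0$ shows that such a factor divides $t^n$.

After the highest power of $t$ is removed, the polynomial is thus squarefree and monic in $t$. By Gauss's lemma, its discriminant with respect to $t$ is a nonzero polynomial in the $\zeta_i$. Hence, for almost all $D$, the nonzero eigenvalues of $AD$ are simple, and the polynomial $\chi_2$ of $AD$ is $1$. Corollary 2.6(ii) now applies. □

This is a guarantee of termination and not of speed. In the successful case, $\ell=\rho$ for almost all $D$.

## 4. Model problems.

In both problems below, $A$ is diagonalizable and the conditions can be checked exactly.

*Example 4.1.* Let $T$ be the transition matrix of the simple random walk on a complete bipartite graph whose two vertex classes have different sizes, each at least $2$. Take $A=I-T$. Its eigenvalues are $0$ and $2$, both simple, and $1$, with multiplicity $n-2$.

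The space $\mathcal N(A)$ consists of the constant vectors, while $\mathcal N(A^T)$ is spanned by the vector of vertex degrees. Thus $A$ is not range symmetric. However, $\chi_2(t)=t-1$, and $\mathcal R(\chi_2(A))=\mathcal R(T)$ consists of the vectors that are constant on each class. It contains the degree vector. By Theorem 2.5, for every $b$ and almost all $x_0$, GMRES reaches a least-squares solution at step $\ell=2$, although $\operatorname{rank}A=n-1$.

*Example 4.2.* Consider the centered-difference matrix for $\Delta u+d\,\partial u/\partial x_1$ with Neumann boundary conditions from [1, Experiment 4.3]. We treat this matrix without the preconditioner used there. Let $m\ge3$, $h=1/m$, $|d|h<2$, $\alpha_\pm=1\pm dh/2$, and $\gamma=\alpha_+/\alpha_-$. Then

$$h^2A=I\otimes T_d+T_0\otimes I,\qquad T_d=\begin{pmatrix}-2&2&&&\\ \alpha_-&-2&\alpha_+&&\\&\ddots&\ddots&\ddots&\\&&\alpha_-&-2&\alpha_+\\&&&2&-2\end{pmatrix}\in\mathbb R^{m\times m}.$$

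The matrix $T_d$ is diagonally similar to an unreduced symmetric tridiagonal matrix. Its eigenvalues are therefore real and simple, and they lie in $[-4,0]$ by Gershgorin's theorem. Its left null vector is

$$f_d=\big(1,\ 1+\gamma,\ (1+\gamma)\gamma,\ \dots,\ (1+\gamma)\gamma^{m-3},\ \gamma^{m-2}\big)^T,$$

whereas its right null vector is constant. For the one-dimensional problem $T_dx=b$, range symmetry thus fails, but $\chi_2=1$. GMRES succeeds for every $b$ from almost all $x_0$.

In two dimensions the outcome is reversed. We have $\mathcal N(A^T)=\operatorname{span}\{f_0\otimes f_d\}$. With $S=\operatorname{diag}(1,-1,1,\dots)$, we have $ST_dS=-4I-T_d$. Hence $f_0\otimes Sf_d$ and $Sf_0\otimes f_d$ are independent left eigenvectors of $h^2A$ for the eigenvalue $-4$. Summing a geometric series gives

$$(f_0\otimes Sf_d)^T(f_0\otimes f_d)=-\|f_0\|^2\,\frac{2\gamma}{1+\gamma^2}\Big(1-(-\gamma^2)^{m-2}\Big),$$

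which is nonzero if $d\ne0$ or $m$ is odd. In either case, every nonzero $r_*$ has a component belonging to a multiple nonzero eigenvalue. GMRES then fails for *every* inconsistent $b$ from almost all $x_0$. This includes the values $m=100$, $d=10$ of [1].

If $d=0$ and $m$ is odd, then the symmetry of the spectrum of $T_0$ about $-2$ makes $-4$ an eigenvalue of $h^2A$ of multiplicity $m$. No multiplicity is larger, because the eigenvalues of $T_0$ are simple. By (3.1), exactly $m=\sqrt n$ starting vectors are needed for every inconsistent $b$, even though $A$ has nullity one. After a random diagonal scaling, one suffices by Theorem 3.2.

## 5. Summary discussion.

For every real square system, Theorem 2.5 decides whether GMRES reaches a least-squares solution from all, almost all, or almost no initial guesses. Two conditions govern the outcome. The first, $\mathcal R(A)=\operatorname{span}\{Ab\}+\mathcal R(A^2)$, concerns the zero eigenvalue and holds exactly when the final residual is bounded as $x_0$ varies. The second places $r_*$ in the range of $\chi_1(A)$ for success from all $x_0$, or of $\chi_2(A)$ for success from almost all $x_0$. Under the first condition, the distances $\delta_0$ and $\delta_1$ are the corresponding sharp error bounds. The range-symmetry criterion of [1] results from requiring the first of these two forms of success for every $b$.

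In §3, we showed that the later polynomials $\chi_{s+1}$ play the same role for $s$ starting vectors, and we identified the matrices for which diagonal scaling removes the difficulty for every $b$. In §4, we saw that almost sure success and almost sure failure both occur for standard matrices.

All of these results assume exact arithmetic. They do not remove the ill-conditioning of (1.2) described in [1] and [13], and Theorem 2.7 shows that success may require nearly $\operatorname{rank}A$ steps even when the nonzero eigenvalues are tightly clustered.

## References

[1] P. N. Brown and H. F. Walker, *GMRES on (nearly) singular systems*, Tech. Rep. CRPC-TR94387, Rice University, 1994; SIAM J. Matrix Anal. Appl., 18 (1997), pp. 37–51.

[2] D. Calvetti, B. Lewis, and L. Reichel, *GMRES-type methods for inconsistent systems*, Linear Algebra Appl., 316 (2000), pp. 157–169.

[3] L. Chen, W. Eberly, E. Kaltofen, B. D. Saunders, W. J. Turner, and G. Villard, *Efficient matrix preconditioners for black box linear algebra*, Linear Algebra Appl., 343–344 (2002), pp. 119–146.

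[4] K. Du, J.-J. Fan, and F. Wang, *Obtaining the pseudoinverse solution of singular range-symmetric linear systems with GMRES-type methods*, arXiv:2401.11788, 2024.

[5] F. R. Gantmacher, *The Theory of Matrices*, Vol. 1, Chelsea, New York, 1959.

[6] K. Hayami and M. Sugihara, *A geometric view of Krylov subspace methods on singular systems*, Numer. Linear Algebra Appl., 18 (2011), pp. 449–469.

[7] K. Hayami and K. Sugihara, *GMRES on singular systems revisited*, arXiv:2009.00371, 2020.

[8] K. Hayami, J.-F. Yin, and T. Ito, *GMRES methods for least squares problems*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2400–2430.

[9] I. C. F. Ipsen and C. D. Meyer, *The idea behind Krylov methods*, Amer. Math. Monthly, 105 (1998), pp. 889–899.

[10] X. Jiao and Q. Chen, *Approximate generalized inverses with iterative refinement for $\epsilon$-accurate preconditioning of singular systems*, arXiv:2009.01673, 2020.

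[11] E. Kaltofen and G. Villard, *On the complexity of computing determinants*, Comput. Complexity, 13 (2004), pp. 91–130.

[12] K. Morikuni, *Multistep matrix splitting iteration preconditioning for singular linear systems*, arXiv:1504.01713, 2015.

[13] K. Morikuni and M. Rozložník, *On GMRES for singular EP and GP systems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1033–1048.

[14] L. Reichel and Q. Ye, *Breakdown-free GMRES for singular systems*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 1001–1021.

[15] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[16] A. Sidi, *DGMRES: A GMRES-type algorithm for Drazin-inverse solution of singular nonsymmetric linear systems*, Linear Algebra Appl., 335 (2001), pp. 189–204.

[17] L. Smoch, *Some results about GMRES in the singular case*, Numer. Algorithms, 22 (1999), pp. 193–212.

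[18] K. Sugihara and K. Hayami, *Right preconditioned GMRES for arbitrary singular systems*, arXiv:2310.16442, 2023.
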